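# Critical behaviour of unitary propagation by test functions: the R and GUC algorithms, and a criterion for universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\alpha,N)$ be the probability that a search algorithm based on unitary propagation solves a random formula with $N$ variables and $\alpha N$ clauses. Deroulers and Monasson predicted that, near the threshold $\alpha_{\rm A}$ of the algorithm, $-\ln P[(1+\epsilon)\alpha_{\rm A},N]\sim N^{1/6}\Phi(\epsilon N^{1/3})$, where $\Phi$ is explicit and universal up to a rescaling of the axes. We give an elementary proof for bounded $\epsilon N^{1/3}$. We also show that $P$ stays bounded away from zero below the threshold and is exponentially small above it. The results are unconditional for the random prescription on $K$-SAT, $K\ge3$, and for the generalized unit clause prescription on 3-SAT. They extend to every algorithm that satisfies explicit one-step estimates along a quadratically tangent trajectory, together with a condition on its final stage.

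---

***Introduction.*** Greedy search on random constraints passes from success to failure at a sharp density. This density depends on the algorithm, and one would like to know which features of the transition do not. For random Satisfiability (SAT), the thresholds of the simplest algorithms go back to Chao and Franco [1] and to Frieze and Suen [2]; see [3] for a survey. Cocco and Monasson [4] studied the exponential decay above threshold. Deroulers and Monasson [5,6] then found the critical law, with its exponents and scaling function, by viewing the number of 1-clauses as a particle that diffuses and dies. Their derivation inserts a scaling Ansatz into the evolution equation for the distribution of this number. We know of no earlier rigorous proof of the law.

The proof in this letter never determines that distribution. We apply one step of the algorithm to two explicit functions $\psi\pm\eta\chi$, where $\psi$ is built from the Airy function, $\chi(c)=1+e^{-c}$, and $\eta$ is small. Taylor's formula gives an upper bound for one sign and a lower bound for the other, and we multiply these bounds over the steps. No generating function, diffusion limit, spectral theory or critical random graph estimate is needed.

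The function $\psi$ solves the adjoint of the diffusion-and-death equation of [5]; the Brownian problem with constant drift was treated rigorously by Fatalov [7]. Elvey Price, Fang and Wallner [8] used Airy sub- and supersolutions to prove stretched exponentials in enumeration. Perturbing a test function to make an inequality strict is a standard device for monotone schemes [9].

Universality needs some assumption on the algorithm, which could otherwise imitate one rule for even $N$ and another for odd $N$. Our assumptions, (H1)–(H4) below, are a precise form of the tangent-trajectory picture of [5]. We verify them for R and GUC, the two algorithms solved analytically there. We do not verify them for HL and KCNFS, which were tested numerically in [5].

***The problem, the algorithms and the result.*** A random $\ell$-clause is the disjunction of $\ell$ distinct variables, chosen uniformly and given independent fair signs. Fix weights $w_2,\dots,w_K\ge0$. The formula consists of $\lfloor\alpha w_\ell N\rfloor$ random $\ell$-clauses for each $\ell$, all independent. Random $K$-SAT is the case $w_K=1$, with the other weights zero.

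Each step sets one variable, deletes the satisfied clauses and removes the false literal from the others. If there are 1-clauses, the step satisfies a uniformly chosen one. This is unitary propagation (UP). Otherwise a prescription is used:

- R sets a random unset variable to a random value.
- GUC satisfies a random literal of a random shortest clause, and acts as R if no clause is left.

A run is *alive* as long as no empty clause has appeared. Thus $P(\alpha,N)$ is the probability of being alive after $N$ steps.

Let $z(v)$ be the inverse of $z\mapsto-2^{1/3}\mathrm{Ai}'(z)/\mathrm{Ai}(z)$, taken to the right of the largest zero of the Airy function. Put
$$
\Lambda(v)=\tfrac12\big(v^2-2^{2/3}z(v)\big),\qquad
\Phi(\epsilon_0)=\frac12\int_{\mathbb R}\Lambda(s^2-\epsilon_0)\,ds
=\frac14\int_{-\epsilon_0}^\infty\frac{x^2-2^{2/3}z(x)}{\sqrt{\epsilon_0+x}}\,dx .
$$
This is the scaling function of [5].

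**Theorem 1.** *Let* A *be* R *on $K$-SAT with $K\ge3$, or* GUC *on 3-SAT. There are explicit positive constants $\alpha_{\rm A},r^\Phi_{\rm A},r^\epsilon_{\rm A}$ such that, as $N\to\infty$:*

*(i) for fixed $\alpha<\alpha_{\rm A}$, $\liminf P(\alpha,N)>0$;*

*(ii) for fixed $\alpha>\alpha_{\rm A}$, $P(\alpha,N)\le e^{-\Omega(N)}$;*

*(iii) if $\epsilon N^{1/3}\to\epsilon_0\in\mathbb R$, then*
$$
-N^{-1/6}\ln P[(1+\epsilon)\alpha_{\rm A},N]\longrightarrow r^\Phi_{\rm A}\,\Phi(r^\epsilon_{\rm A}\epsilon_0).\tag{1}
$$
*For* R *on 3-SAT, $\alpha_{\rm R}=8/3$ and $r^\Phi_{\rm R}=r^\epsilon_{\rm R}=1$.*

***One step of the R algorithm.*** After $T$ steps, write $t=T/N$ and $V=N-T$. Let $C_j$ be the number of $j$-clauses, and let $Q=C_1$. The *history* records the literals set so far and the lengths of all clauses up to time $T$. Given a live history, let $q$ be the probability of dying at the next step. Let $\xi$ be the increment of $Q$ conditioned on surviving that step, with expectation $\langle\cdot\rangle$.

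We list what the proof needs in a form that will also suit other algorithms. Let $\alpha$ range over a compact interval. There are constants $t_1<1$ and $\Gamma\ge1$, and a Lipschitz function $\delta(\alpha,t)$, the *trajectory*, with the following property. Let $N$ be large, $N^{3/5}\le\Delta\le N/\Gamma$ and $T\le T_1=\lfloor t_1N\rfloor$. Outside a set of probability at most $e^{-\Delta^2/(\Gamma N)}$, the live histories at time $T$ satisfy:

**(H1)** $\langle e^{|\xi|}\rangle\le\Gamma$ and $(Q-1)/\Gamma\le Nq\le\Gamma Q$.

**(H2)** If $Q\ge1$, then $|\langle\xi\rangle-(\delta-1)|\le\Gamma(Q+\Delta)/N$. If $Q=0$ and $\delta\ge\frac12$, then $\langle\xi\rangle\ge1/\Gamma$.

**(H3)** If $T=T_1$ and $Q^2\le N/\Gamma$, the conditional probability of success is at least $1/\Gamma$.

Call the live histories outside the exceptional set *regular*. At a threshold $\alpha_{\rm A}$ interior to the interval we need one more property, with constants $n\ge2$ and $b,\mu,\sigma,\kappa>0$.

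**(H4)** We have $\delta(\alpha_{\rm A},t)<1$ on $[0,t_1]$ except at one time $t_{\rm A}<t_1$, where
$$
\delta\big((1+\epsilon)\alpha_{\rm A},\,t_{\rm A}+u\big)=1+\mu\epsilon-b|u|^n+o(|\epsilon|+|u|^n).
$$
As $N\to\infty$, $\Delta/N\to0$ and $(\alpha,t)\to(\alpha_{\rm A},t_{\rm A})$, uniformly over regular histories with $Q\ge1$,
$$
\langle\xi^2\rangle=\sigma^2+o(1)+O(Q/N),\qquad Nq=\big(\kappa+o(1)+O(Q/N)\big)(Q-1).
$$

To check these properties for R, let a dead run continue and discard its empty clauses. Given the history, the remaining clauses are independent and uniform on the $V$ unset variables [1]. This follows by induction. A step reads at most one clause, chosen from the lengths alone, and satisfies it. Of every other clause we learn only whether it contains the chosen literal, its negation, or neither.

Each unread $j$-clause is therefore satisfied with probability $j/(2V)$ and shortened with probability $j/(2V)$, independently of the other clauses. For $Q\ge1$ this gives
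$$
q=1-\Big(1-\frac1{2V}\Big)^{Q-1},\qquad
\xi=\mathrm{Bin}\Big(C_2,\frac1V\Big)-1-\mathrm{Bin}\Big(Q-1,\frac1{2V-1}\Big),\tag{2}
$$
with independent binomials. For $Q=0$ we have $q=0$ and $\xi=\mathrm{Bin}(C_2,1/V)$. All counts are $O(N)$ and $V\ge(1-t_1)N$, so (H1) holds. If regular histories satisfy
$$
C_2/V=\delta(\alpha,t)+O\big((Q+\Delta)/N\big),\tag{3}
$$
then (H2) and the second half of (H4) follow too, with
$$
\sigma=1,\qquad\kappa=\frac1{2(1-t_{\rm A})}.\tag{4}
$$

Now R never reads a clause of length at least 2. Until they reach 1, the lengths thus evolve independently, with the same law as under a fixed sequence of assignments. For $j\ge2$, $C_j$ is a sum of independent indicators, with mean
$$
\alpha N\sum_{\ell\ge j} w_\ell\binom\ell j(1-t)^j(t/2)^{\ell-j}+O(1).
$$
Hoeffding's inequality puts all these counts within $\Delta$ of their means with the required probability. This proves (3), with
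$$
\delta(\alpha,t)=\alpha(1-t)\sum_\ell w_\ell\binom\ell2(t/2)^{\ell-2}.\tag{5}
$$
For $K$-SAT we get $\max_t\delta=\alpha/\alpha_{\rm R}$, and (H4) holds with $n=2$, $\mu=1$ and
$$
\alpha_{\rm R}=\frac{2^{K-1}}K\Big(\frac{K-1}{K-2}\Big)^{K-2},\quad t_{\rm R}=\frac{K-2}{K-1},\quad b=\frac{(K-1)^3}{2(K-2)},\quad\kappa=\frac{K-1}2.\tag{6}
$$

For (H3) we use the usual sparse-formula argument. Put $\rho=\sum_jj(j-1)C_j/(V-1)$. Taking $t_1$ close to 1 and then $\Gamma$ large, we may assume that $\rho\le\frac13$ and $Q^2\le V/3$ at time $T_1$. A given pair of variables lies in $\rho/V$ clauses on average. So in the variable–clause incidence graph:

- the expected number of cycles through $k\ge2$ clauses is at most $\rho^k$;
- the expected number of paths joining two 1-clauses through $k\ge0$ other clauses is at most $Q^2\rho^k/(2V)$.

These bounds sum to at most $\frac16+\frac14$. With probability at least $\frac12$, the graph is thus a forest with at most one 1-clause per tree. A step then creates no empty clause. It also preserves this property, since each piece of the tree that it splits contains at most one shortened clause and no old 1-clause. This proves (H3).

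From now until the end of the proof of (12) we use only (H1)–(H4). For a function $h$ of $Q$, write
$$
\mathcal Hh=(1-q)\langle h(Q+\xi)\rangle .
$$
Given uniformly bounded functions $h_T$, let $u_T=\mathbb E[\mathbf 1_{\text{alive at }T}\,h_T(Q)]$, so that $u_{T+1}=\mathbb E[\mathbf 1_{\text{alive at }T}\,\mathcal Hh_{T+1}]$. Suppose that $\mathcal Hh_{T+1}\ge m_Th_T(Q)$ on regular histories, with deterministic $m_T\in[0,1]$. By induction,
$$
u_{T''}\ge u_{T'}\prod_{T'\le T<T''}m_T-O\big(Ne^{-\Delta^2/(\Gamma N)}\big).\tag{7}
$$
The reverse one-step inequality gives the corresponding upper bound. Except in the failure regime we take $\Delta=N^{2/3}/\ln N$. Then $\Delta/N=o(N^{-1/3})$, and the error in (7) is $\exp(-N^{1/3-o(1)})$, which is negligible in every use below.

***Successful regime ($\delta<1$).*** The following bound serves both below the threshold and, at the threshold, away from the critical time. We write $x_+=\max(x,0)$.

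**Lemma 1.** *Fix $\theta\in(0,\frac12]$. On a range of times, let $d_T$ satisfy*
$$
4\Gamma N^{-1/3}\le d_T\le1,\qquad1-\delta\ge2d_T,\qquad d_{T+1}/d_T=1+O(N^{-5/6}).
$$
*Put $\beta_T=2\Gamma/(Nd_T)$ and $g_T(Q)=(e^{-\beta_TQ^2}-\theta)_+$. For large $N$, regular histories satisfy*
$$
\mathcal Hg_{T+1}\ge(1-8\Gamma\beta_T)\,g_T(Q).
$$

*Proof.* Drop the index $T$. We may assume $g(Q)>0$, so that $Q=O(\sqrt{Nd})$ and hence $QN^{-5/6}=o(d)$. By (H1) and (H2), $\langle(Q+\xi)^2\rangle\le Q^2-3dQ+\Gamma$, also when $Q=0$. Therefore
$$
\beta_{T+1}\langle(Q+\xi)^2\rangle\le\beta\,(Q^2-2dQ+2\Gamma).
$$
Moreover $1-q\ge e^{-2\Gamma Q/N}=e^{-\beta dQ}$. Jensen's inequality gives
$$
\mathcal Hg_{T+1}\ge e^{-\beta Q^2}e^{\beta(dQ-2\Gamma)}-\theta .
$$
If $dQ\ge2\Gamma$, this is at least $g(Q)$. Otherwise $\beta Q^2\le8\Gamma^3/(Nd^3)\le\frac18$, so $g(Q)\ge\frac14$. The right side is then at least $g(Q)-2\Gamma\beta\ge(1-8\Gamma\beta)g(Q)$. ∎

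If $\max_t\delta<1$, take $\theta=\frac12$ and let $d_T$ be a small constant. Then $\sum_T\beta_T=O(1)$ and $u_0=\frac12$, so (7) bounds $u_{T_1}$ away from zero. Since $Q^2\le N/\Gamma$ on the support of $g_{T_1}$, (H3) gives $\liminf P>0$.

***Failure regime ($\delta>1$).*** Suppose that $\delta\ge1+3\gamma$ on an interval of values of $t$, with $0<\gamma\le1/\Gamma$. Take $\Delta=\gamma N/\Gamma$, $\omega=\gamma/(2\Gamma)$ and $h(Q)=e^{-\omega Q}$. On a regular history with $Q\le\Delta$, (H2) gives $\langle\xi\rangle\ge\gamma$, and so
$$
\langle e^{-\omega\xi}\rangle\le1-\omega\gamma+\omega^2\Gamma=1-\omega\gamma/2 .
$$
If instead $Q>\Delta$, then $\mathcal Hh\le\Gamma e^{-\omega\Delta}$. Hence $u_{T+1}\le(1-\omega\gamma/2)u_T+e^{-\Omega(N)}$, and $u_T\le e^{-\Omega(N)}$ throughout the second half of the interval.

By Markov's inequality, for some $\zeta>0$ it is exponentially unlikely to be alive with $Q\le\zeta N$ at any of these times. By (H1), the probability $p_T$ of being alive obeys
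$$
p_{T+1}\le\big(1-\zeta/(2\Gamma)\big)p_T+e^{-\Omega(N)}
$$
for $\Omega(N)$ consecutive steps. Thus $P\le e^{-\Omega(N)}$.

***Critical regime ($\delta\simeq1$).*** We use the following standard facts [10]. The Airy function solves $\mathrm{Ai}''=z\,\mathrm{Ai}$ and is positive to the right of its largest zero, which is simple. As $z\to+\infty$, it and its derivatives have size $\exp(-(\frac23+o(1))z^{3/2})$, and $-\mathrm{Ai}'/\mathrm{Ai}=\sqrt z+1/(4z)+O(z^{-5/2})$. Since
$$
(-\mathrm{Ai}'/\mathrm{Ai})'=(\mathrm{Ai}'/\mathrm{Ai})^2-z=\mathrm{Ai}(z)^{-2}\int_z^\infty\mathrm{Ai}^2>0,
$$
the function $z(v)$ is well defined and smooth on $\mathbb R$, and $\Lambda>0$. Also $\Lambda(v)\sim1/(2v)$ as $v\to+\infty$.

For $c\ge0$ define
$$
\psi_v(c)=e^{vc}\,\mathrm{Ai}\big(2^{1/3}c+z(v)\big),\qquad\chi(c)=1+e^{-c}.
$$
Differentiation gives
$$
\tfrac12\psi_v''-v\psi_v'=(c-\Lambda(v))\psi_v,\qquad\psi_v'(0)=0.\tag{8}
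$$
The function $\psi_v$ is positive. Together with its derivatives in $c$ and $v$, it decays faster than any power of $c$, uniformly for bounded $v$.

Let $\alpha=(1+\epsilon)\alpha_{\rm A}$ with $\epsilon N^{1/3}\to\epsilon_0$, and rescale as follows:
$$
a=\Big(\frac\kappa{\sigma^2N}\Big)^{1/3},\quad\tau=\sigma^2a^2,\quad c=aQ,\quad t=t_{\rm A}+sN^{-1/(3n)},\quad v_T=\frac{b|s|^n-\mu\epsilon_0}{(\sigma^4\kappa)^{1/3}}.
$$
Fix $L$, and call the times with $|s|\le L$ the *window*. Functions of $c$ are regarded as functions of $Q$.

**Lemma 2.** *There is a constant $B=B(L)$ with the following property. Fix $0<\eta\le1/(4B)$ and put $h^\pm_T=\psi_{v_T}\pm\eta\chi$. For large $N$, regular histories in the window satisfy*
$$
\mathcal Hh^+_{T+1}\le\big(1-\tau\Lambda(v_T)+\tau\eta B\big)h^+_T,\qquad
\mathcal Hh^-_{T+1}\ge\big(1-\tau\Lambda(v_T)-\tau\eta B\big)h^-_T .
$$

*Proof.* Write $v=v_T$, $\psi=\psi_v$ and $\Lambda=\Lambda(v)$. Note that $\kappa Q/N=\tau c$. For $Q\ge1$, (H2) and (H4) give
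$$
a\langle\xi\rangle=-\tau v,\qquad a^2\langle\xi^2\rangle=\tau,\qquad q=\tau c,
$$
each up to an error $o(\tau)(1+c^2)$.

Expand $\psi(c+a\xi)$ to second order. The remainder has mean $O(a^3)$ by (H1), and the decay of $\psi$ and its derivatives absorbs all powers of $c$. By (8), uniformly in $Q\ge1$,
$$
\mathcal H\psi=(1-q)\big(\psi+\tau(c-\Lambda)\psi+o(\tau)\big)=(1-\tau\Lambda)\psi+o(\tau).
$$
At $Q=0$ we have $q=0$ and $\psi'(0)=0$, so $\mathcal H\psi=\psi+O(\tau)$. Finally, $v_{T+1}-v_T=O(N^{-5/6})=o(\tau)$. Altogether,
$$
\big|\mathcal H\psi_{v_{T+1}}-(1-\tau\Lambda)\psi\big|\le o(\tau)+O(\tau)\mathbf 1_{Q=0}.\tag{9}
$$

Now expand $\chi$. For $Q\ge1$ we get $\langle\chi(c+a\xi)\rangle=\chi+O(\tau)$. Since $\chi\ge1$, the lower bound on $q$ in (H1) yields
$$
\mathcal H\chi\le\chi+O(\tau)-\tau c/(\kappa\Gamma).
$$
At $Q=0$, (H2) and $\chi'(0)=-1$ give $\mathcal H\chi\le\chi+O(\tau)-a/\Gamma$. The negative term dominates for large $c$, and $\psi$ is bounded below on any bounded range of $c$. Hence, for some $B=B(L)$,
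$$
\mathcal H\chi-(1-\tau\Lambda)\chi\le\tau(B\psi-1)-(a/\Gamma)\mathbf 1_{Q=0}.\tag{10}
$$

Add $\eta$ times (10) to (9). Since $\tau=o(a)$, the negative terms in (10) absorb both errors in (9). For large $N$,
$$
\pm\big[\mathcal Hh^\pm_{T+1}-(1-\tau\Lambda)h^\pm_T\big]\le\eta\tau\big(B\psi-\tfrac12\big)\le\eta\tau B\,h^\pm_T .
$$
The last step uses $\psi\le h_T^\pm+2\eta$ and $2B\eta\le\frac12$. ∎

***Scaling function.*** Put $\lambda=(n-1)/(3n)$, which is less than $\frac13$. Consecutive values of $s$ differ by $N^{-1+1/(3n)}$, and $\tau=(\sigma\kappa)^{2/3}N^{-2/3}$. By Riemann summation, the product over the window of either multiplier in Lemma 2 is
$$
\exp\big(-N^\lambda[I_L+O_L(\eta)+o(1)]\big),\qquad
I_L=(\sigma\kappa)^{2/3}\int_{-L}^L\Lambda\Big(\frac{b|s|^n-\mu\epsilon_0}{(\sigma^4\kappa)^{1/3}}\Big)ds.\tag{11}
$$
If $t_{\rm A}=0$, the integral starts at $0$. The limit $I_\infty$ is finite, because $\Lambda(v)\sim1/(2v)$ and $n\ge2$. We claim that
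$$
-N^{-\lambda}\ln P[(1+\epsilon)\alpha_{\rm A},N]\longrightarrow I_\infty.\tag{12}
$$

*Upper bound on $P$.* A successful run is alive at the end of the window, and $\eta\le h^+\le O_L(1)$. For small $\eta$ the multipliers are at most 1. The upper-bound form of (7) shows that $P$ is at most a constant times the product (11). Let $N\to\infty$, then $\eta\to0$, then $L\to\infty$.

*Lower bound on $P$.* By (H4) and compactness, $1-\delta(\alpha_{\rm A},t)\ge3b'|t-t_{\rm A}|^n$ on $[0,t_1]$ for some $b'>0$. Replacing $\alpha_{\rm A}$ by $\alpha$ changes $\delta$ by $O(N^{-1/3})$. For large $L$, Lemma 1 therefore applies before and after the window with
$$
d_T=\min\big(b'|t-t_{\rm A}|^n,\;1/\ln N\big).
$$
The product of its multipliers is
$$
\exp\Big(-O\Big(\sum_T\frac1{Nd_T}\Big)\Big)=\exp\big(-O(L^{1-n}N^\lambda+\ln N)\big),\tag{13}
$$
with implied constants independent of $L$ and $\theta$. Inside the window we use $(h^-)_+$. It satisfies the same inequality as $h^-$, because $\mathcal H$ preserves order.

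It remains to join the three stages. At both ends of the window, $\beta_TQ^2=(k+o(1))c^2$ for some $k=k(L)>0$.

1. Before the window take $\theta=\frac12$. At the entrance, $g$ is supported on a bounded range of $c$. For small $\eta$ we have $\psi\ge3\eta$ on that range, so $(h^-)_+\ge\eta g$. If $t_{\rm A}=0$, omit this stage and start from $h^-_0(0)\ge\eta$.
2. At the exit, $(h^-)_+$ is bounded and supported on a bounded range of $c$. For the last stage, choose $\theta=\theta(L,\eta)$ so small that $g\ge\theta$ on that range. Then $g$ is at least a positive constant times $(h^-)_+$.
3. At time $T_1$, the support of $g$ has $Q^2=O(N/\ln N)$, so (H3) applies.

Three applications of (7) show that $P$ is at least a positive constant times the product of (11) and (13). Letting $N\to\infty$, then $\eta\to0$, then $L\to\infty$ proves (12).

When $n=2$ and $t_{\rm A}>0$, a linear change of the variable $s$ turns (12) into (1), with
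$$
r^\Phi_{\rm A}=2\,\sigma^{4/3}\kappa^{5/6}b^{-1/2},\qquad r^\epsilon_{\rm A}=\mu\,(\sigma^4\kappa)^{-1/3}.\tag{14}
$$
In view of (6), Theorem 1 is now proved for R. For $K=3$ we have $\sigma=\kappa=\mu=1$ and $b=4$, so both factors equal 1.

***Universality.*** The last four parts used no property of the prescription beyond (H1)–(H4). The history may be any filtration that determines $Q$ and whether the run is alive. We have therefore proved the following.

**Theorem 2.** *Let a UP algorithm satisfy* (H1)–(H3). *For fixed $\alpha$, $\liminf P>0$ if $\max_{t\le t_1}\delta(\alpha,t)<1$, and $P\le e^{-\Omega(N)}$ if this maximum exceeds 1. If* (H4) *also holds and $\epsilon N^{1/3}\to\epsilon_0$, then* (12) *holds with $\lambda=(n-1)/(3n)$. In particular, when $n=2$ and $t_{\rm A}>0$, the algorithm obeys* (1) *with the same function $\Phi$ and with the factors* (14).

We now check the hypotheses for GUC on 3-SAT. A step again reads at most one clause and satisfies it, so the uniformity argument and (2) are unchanged. At $Q=0$ we now have $\xi=\mathrm{Bin}((C_2-1)_+,1/V)$. It remains to prove (3), the bound on $\rho$, and the tangency.

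Let dead runs continue as before, and put $S=C_1+C_2$ and $W=S+C_3$. A step removes a shortest clause, if there is one. Every other 1- or 2-clause disappears with probability $1/V$. Every other 3-clause disappears or is shortened, each with probability $3/(2V)$. Up to $O(N^{-2})$, the conditional mean increments therefore satisfy
$$
\frac{N^2C_3}{V^3}:\ \le0,\qquad
\frac WV:\ \ge-\frac1V\Big(1+\frac{C_3}{2V}\Big),\qquad
\frac SV:\ =\frac1V\Big(\frac{3C_3}{2V}-1\Big)\ \text{ if }S>0 .
$$

Each actual increment is $O(1/N)$ times a variable dominated by $1+\mathrm{Bin}(\lfloor\alpha N\rfloor,3/V)$. After centring and multiplication by $N$, such an increment $X$ has conditional moment generating function $\mathbb E\,e^{\omega X}\le e^{O(\omega^2)}$ for $|\omega|\le1$. By Chernoff's bound, the three martingale parts stay within $\Delta/N$ of zero up to time $T_1$, outside an event of probability $e^{-\Omega(\Delta^2/N)}$. Work off that event, and omit errors $O(\Delta/N)$.

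The first relation gives $C_3/V\le\alpha(1-t)^2$. Summing the second and subtracting this bound gives
$$
S/V\ge D(t):=\tfrac34\alpha\big(1-(1-t)^2\big)+\ln(1-t).
$$
Let $Nt'\le T$ be the last time at which $S=0$. Summing the third relation from that time gives $S/V\le D(t)-D(t')$. This is at most $D(t)_+$, since $D$ is concave and $D(0)=0$. As $S\ge0$, we conclude that $S/V=D(t)_+$ up to the omitted error. This is (3), with $\delta=D_+$. Also $\rho\le2D(t)_++6\alpha(1-t)^2+O(\Delta/N)$, which is at most $\frac13$ at time $T_1$ if $t_1$ is close to 1 and $\Gamma$ is large.

Put $y=3\alpha/2$. The maximum of $\delta$ is zero for $y\le1$. For $y>1$ it equals $(y-1-\ln y)/2$, which increases with $y$, and it is attained only at $1-t=y^{-1/2}$. The threshold is thus given by the root $y>1$ of $y-\ln y=3$, so $\alpha_{\rm GUC}\simeq3.003$. There (H4) holds with $n=2$, $b=y$, $\mu=(y-1)/2$, and, by (4), $\sigma=1$ and $\kappa=\sqrt y/2$. Formula (14) gives
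$$
r^\Phi_{\rm GUC}=2^{1/6}y^{-1/12}\simeq0.990,\qquad r^\epsilon_{\rm GUC}=2^{-2/3}(y-1)\,y^{-1/6}\simeq1.718,
$$
in agreement with [5]. This completes the proof of Theorem 1. ∎

The higher-order critical points of [5] are covered as well. Run R with $w_\ell=2^{\ell-1}/(\ell(\ell-1))$ for $2\le\ell\le K$, where $K\ge3$. Then (5) becomes $\delta=\alpha(1-t^{K-1})$. Theorem 2 applies with $\alpha_{\rm A}=1$, $t_{\rm A}=0$ and $n=K-1$, and gives $\lambda=(K-2)/(3K-3)$.

Prescriptions that count the occurrences of literals, such as HL, do not leave the clauses uniform given their lengths. Theorem 2 allows general $\sigma$ and $\kappa$ with such rules in mind. Applying it to them would require establishing (H1)–(H4) from the evolution of the degree sequence, which we have not done.
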